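# A SHORT PROOF OF THE CONVOLUTION THEOREM FOR HELLINGER DIFFERENTIABLE FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Beran's convolution theorem concerns i.i.d. observations with density $g$ and a functional with Hellinger derivative $\rho$ at $g$. It asserts that the limit law of every regular estimator has $N(0,4^{-1}\|\rho\|^2)$ as a factor. We prove it, under the original hypotheses, from one exact identity and the convergence theorems of Vitali and Lévy. No likelihood expansion, central limit theorem, contiguity or limit experiment is used. A separate short argument shows that the kernel plug-in estimator has this normal limit, under Beran's conditions on kernel and bandwidth, when $g$ is smooth with compact support and the functional has a bounded influence curve and a quadratic remainder.

*Key words and phrases.* Convolution theorem, regular estimators, Hellinger metric, exponential tilting, asymptotic efficiency.

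**1. Introduction.** Hájek (1970) and Inagaki (1970) discovered that, in a smooth parametric model, the limit law of a regular estimator is a normal law convolved with some other distribution. Beran (1977a, Theorem 6) carried this over to Hellinger differentiable functionals of an unknown density. The optimality theory for his robust location estimates rests on that theorem, which is our main subject. His Theorem 8 is the companion statement that a kernel estimator has the normal factor as its limit law.

Beran's proof follows an argument of Bickel, published in Roussas (1972) and in Bickel, Klaassen, Ritov and Wellner (1993); see also Droste and Wefelmeyer (1984). One establishes the locally asymptotically normal expansion of the log-likelihood and extracts a subsequence along which estimator and score converge jointly. One then justifies a change of measure in the limit, and finally continues the resulting identity analytically.

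Other proofs replace the last step. Van der Vaart (1998, Chapters 7, 8 and 25) represents the estimator in a Gaussian limit experiment and argues there with a diffuse prior. The recent formalization by Wei, Zheng, Fang and Lu (2026) also passes through this representation. Janssen and Ostrovski (2013), who survey the known methods, combine Le Cam's third lemma with bounded completeness and Basu's theorem. All of these proofs need the likelihood expansion and the passage to a limiting model.

We show that for Beran's theorem both can be omitted. Since every density is allowed, we may perturb $g$ by a bounded exponential tilt, whose likelihood ratio is exactly exponential for each sample size. Regularity then says directly that certain entire functions converge on the real axis. By Vitali's theorem they also converge on the imaginary axis, and this is the convolution theorem.

The idea of making the local parameter imaginary is Bickel's. Bounded tilts are a standard way to compute nonparametric tangent spaces (Bickel et al. (1993), Section 3.2). Vitali's theorem is a classical route from moment generating functions to characteristic functions (cf. Curtiss (1942)). Our contribution is the observation that, combined at finite $n$, these devices replace all the asymptotic likelihood theory. The saving uses the freedom to choose the perturbation, and we make no claim about arbitrary locally asymptotically normal families.

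Section 2 contains the definitions and Section 3 the proof, including the case where $g$ vanishes on a set of positive measure. Section 4, which is independent of Section 3, proves the companion theorem under weaker hypotheses. Some change is needed there, because the printed hypotheses are incompatible.

**2. Differentiable functionals and regular estimators.** Densities are taken with respect to Lebesgue measure on the line, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L_2$ of that measure. The symbol $E_q$ denotes expectation when $X_1,\dots,X_n$ are i.i.d. with density $q$. We fix a density $g$, write $E$ for $E_g$, and abbreviate $Eh(X_1)$ to $Eh$. The following two notions are those of Beran (1977a).

DEFINITION. A real functional $T$ on the set of densities is *differentiable* at $g$, with derivative $\rho\in L_2$, $\rho\perp g^{1/2}$, if

$$T(q)-T(g)=\langle\rho,q^{1/2}-g^{1/2}\rangle+o(\|q^{1/2}-g^{1/2}\|)\quad\text{as }\|q^{1/2}-g^{1/2}\|\to0. \tag{2.1}$$

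DEFINITION. For $\beta\in L_2$, let $\mathscr C(g,\beta)$ consist of the sequences of densities $\{g_n\}$ with $n^{1/2}(g_n^{1/2}-g^{1/2})\to\beta$ in $L_2$. An estimator $\hat T_n$ is *regular* at $g$ if there is a single distribution $\mathscr D(g)$ to which the law of $n^{1/2}[\hat T_n-T(g_n)]$ under $g_n$ converges weakly, for every $\beta$ and every $\{g_n\}\in\mathscr C(g,\beta)$.

Suppose both properties hold. Put $S_n=n^{1/2}[\hat T_n-T(g)]$ and let $\varphi$ be the characteristic function of $\mathscr D(g)$. For $\{g_n\}\in\mathscr C(g,\beta)$, (2.1) gives $n^{1/2}[T(g_n)-T(g)]\to\langle\rho,\beta\rangle$. Hence

$$E_{g_n}\exp(iuS_n)\to\varphi(u)\exp(iu\langle\rho,\beta\rangle)\quad\text{for all real }u. \tag{2.2}$$

This is the only consequence of differentiability and regularity that Section 3 uses.

Define the influence curve by $\psi=\rho/(2g^{1/2})$ where $g>0$ and $\psi=0$ elsewhere. Then

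$$E\psi=0,\qquad \sigma^2:=E\psi^2=4^{-1}\int_{\{g>0\}}\rho^2\,dx. \tag{2.3}$$

For any function $h$, write $Z_n(h)=n^{-1/2}\sum_{j=1}^n h(X_j)$.

**3. The convolution theorem.** The first assertion below is Theorem 6 of Beran (1977a). The second is the familiar identification of the remaining factor, which the proof gives at no extra cost.

THEOREM 1. *Let $T$ be differentiable at $g$ with derivative $\rho$, and let $\hat T_n$ be regular at $g$. Then*

$$\mathscr D(g)=N(0,4^{-1}\|\rho\|^2)*\mathscr D_1(g)$$

*for a distribution $\mathscr D_1(g)$ determined by $\mathscr D(g)$ and $\|\rho\|$. This distribution is the limit law of $S_n-Z_n(\psi)$ under $g$.*

We use two classical results.

*Vitali's theorem* (Titchmarsh (1939), Section 5.21). If a sequence of entire functions is uniformly bounded on each disc and converges at every real point, then it converges at every complex point, and the limit is entire.

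*Lévy's theorem* (van der Vaart (1998), Theorem 2.13). If a sequence of characteristic functions converges pointwise to a function continuous at $0$, then the limit is a characteristic function and the corresponding laws converge weakly.

The following lemma serves only to identify $\sigma^2$ with $4^{-1}\|\rho\|^2$. It can be skipped when $g>0$ almost everywhere.

LEMMA 1. *Under the hypotheses of Theorem 1, $\rho=0$ almost everywhere on $\{g=0\}$.*

PROOF. Let $k\ge0$ vanish where $g>0$, with $\|k\|=1$, and let $0<t<1$. The densities $g_n=(1-t^2/n)g+(t^2/n)k^2$ have square roots $(1-t^2/n)^{1/2}g^{1/2}+tn^{-1/2}k$, so $\{g_n\}\in\mathscr C(g,tk)$. A sample from $g_n$ is obtained from a sample from $g$ by replacing each observation, independently with probability $t^2/n$, by a draw from $k^2$. The two samples differ with probability at most $t^2$. Applying (2.2) to both gives

$$|\varphi(u)|\,|\exp(iut\langle\rho,k\rangle)-1|\le2t^2.$$

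Choose $u\ne0$ with $\varphi(u)\ne0$, divide by $t$, and let $t\to0$. Then $\langle\rho,k\rangle=0$ for every such $k$, which proves the lemma.

PROOF OF THEOREM 1. Fix a real $u$ and a bounded measurable real function $h$ with $Eh=0$. Define the entire functions

$$F_n(z)=E\exp[iuS_n+zZ_n(h)].$$

Let $m(s)=Ee^{sh}$. As $s\to0$ we have $m(s)=1+\tfrac12s^2Eh^2+O(|s|^3)$, so $m(tn^{-1/2})^n\to\exp(\tfrac12t^2Eh^2)$ for real $t$. Consider the tilted densities

$$g_n=g\exp(tn^{-1/2}h)/m(tn^{-1/2}).$$

Since $h$ is bounded, $g_n^{1/2}=g^{1/2}[1+\tfrac12tn^{-1/2}h+O(n^{-1})]$ uniformly in $x$. Thus $\{g_n\}\in\mathscr C(g,\beta)$ with $\beta=\tfrac12thg^{1/2}$, and $\langle\rho,\beta\rangle=tE(\psi h)$. The joint density of a sample from $g_n$ is that of a sample from $g$ multiplied by $\exp[tZ_n(h)]/m(tn^{-1/2})^n$. Therefore, by (2.2),

$$F_n(t)=m(tn^{-1/2})^n\,E_{g_n}\exp(iuS_n)\to\varphi(u)\exp[\tfrac12t^2Eh^2+iutE(\psi h)]. \tag{3.1}$$

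On the disc $|z|\le r$,

$$|F_n(z)|\le Ee^{r|Z_n(h)|}\le m(rn^{-1/2})^n+m(-rn^{-1/2})^n,$$

which is bounded in $n$. By Vitali's theorem, $F_n$ converges everywhere to an entire function. That function agrees with the right side of (3.1) for real $t$, hence for all complex $t$. At $t=-iu$ we obtain

$$E\exp\{iu[S_n-Z_n(h)]\}\to\varphi(u)\exp\{u^2[E(\psi h)-\tfrac12Eh^2]\}. \tag{3.2}$$

Now let $h$ run through centered truncations of $\psi$, so that $E(h-\psi)^2\to0$. Replacing $h$ by $\psi$ changes the left side of (3.2) by at most $|u|\,E|Z_n(h-\psi)|\le|u|\,[E(h-\psi)^2]^{1/2}$, whatever $n$ is. Hence (3.2) holds for $h=\psi$ as well:

$$E\exp\{iu[S_n-Z_n(\psi)]\}\to\varphi_1(u):=\varphi(u)\exp(\tfrac12\sigma^2u^2). \tag{3.3}$$

Since $\varphi_1$ is continuous, Lévy's theorem shows that it is the characteristic function of a law $\mathscr D_1(g)$, the limit law of $S_n-Z_n(\psi)$. Finally, $\varphi(u)=\exp(-\tfrac12\sigma^2u^2)\varphi_1(u)$, and $\sigma^2=4^{-1}\|\rho\|^2$ by (2.3) and Lemma 1. This completes the proof.

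REMARKS. Taking $t=i(v-u)$ in place of $t=-iu$, the same argument gives

$$E\exp\{iu[S_n-Z_n(\psi)]+ivZ_n(\psi)\}\to\varphi_1(u)\exp(-\tfrac12\sigma^2v^2).$$

So the known asymptotic independence of $S_n-Z_n(\psi)$ and $Z_n(\psi)$ also follows.

Differentiability alone does not make $\rho$ vanish on $\{g=0\}$, as the functional $T(q)=\langle k,q^{1/2}\rangle$ shows. Contiguity arguments do not reach this part of $\rho$: under the densities in Lemma 1, some observation falls in $\{g=0\}$ with probability tending to $1-e^{-t^2}$. The lemma thus supplies a step that the original proof also needs.

**4. Kernel estimators.** Let $w$ be a density bounded by a constant $M$, and let $c_n>0$. Put

$$\hat g_n(x)=(nc_n)^{-1}\sum_{j=1}^n w\Big(\frac{x-X_j}{c_n}\Big),\qquad \tilde g_n(x)=E\hat g_n(x)=\int g(x-c_ny)w(y)\,dy.$$

We estimate $T(g)$ by $T(\hat g_n)$, which is assumed measurable.

THEOREM 2. *Suppose*

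(i) *$w$ is bounded and symmetric about $0$, and $\int y^2w(y)\,dy<\infty$.*

(ii) *$g$ has compact support and a Lipschitz derivative on the whole line.*

(iii) *$n^{1/2}c_n\to\infty$ and $n^{1/2}c_n^2\to0$.*

(iv) *$T$ satisfies (2.1) with remainder $O(\|q^{1/2}-g^{1/2}\|^2)$.*

(v) *$\rho=2\psi g^{1/2}$ almost everywhere, and $\psi$ is bounded.*

*Then, under $g$,*

$$n^{1/2}[T(\hat g_n)-T(g)]-Z_n(\psi)\to_P0. \tag{4.1}$$

*In particular, $n^{1/2}[T(\hat g_n)-T(g)]$ has limit law $N(0,4^{-1}\|\rho\|^2)$.*

We state the main step in a form that also allows unbounded $\psi$. Write $\psi_n(x)=\int\psi(x+c_ny)w(y)\,dy$.

LEMMA 2. *Let $w$ be bounded, let (iv) hold, and let $\rho=2\psi g^{1/2}$ almost everywhere. Then (4.1) holds provided that*

(a) $\int(1+|\psi|)\,|\tilde g_n-g|\,dx=o(n^{-1/2})$,

(b) $\int(1+|\psi|)\min\{g,(nc_n)^{-1}\}\,dx=o(n^{-1/2})$,

(c) $E(\psi_n-\psi)^2\to0$.

PROOF. At each $x$, $\operatorname{Var}\hat g_n\le M\tilde g_n/(nc_n)$. For $a,b\ge0$, the quantity $(a^{1/2}-b^{1/2})^2$ is at most $|a-b|\le a+b$, and at most $(a-b)^2/b$ when $b>0$. Hence

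$$E(\hat g_n^{1/2}-\tilde g_n^{1/2})^2\le\min\{2\tilde g_n,M/(nc_n)\},\qquad(\tilde g_n^{1/2}-g^{1/2})^2\le|\tilde g_n-g|.$$

Thus $\Delta_n=\hat g_n^{1/2}-g^{1/2}$ satisfies

$$E\Delta_n^2\le C\,[\min\{g,(nc_n)^{-1}\}+|\tilde g_n-g|],$$

with $C$ depending only on $M$. By (a), (b) and Markov's inequality, $\int(1+|\psi|)\Delta_n^2\,dx=o_P(n^{-1/2})$.

Multiply the identity $2g^{1/2}\Delta_n=\hat g_n-g-\Delta_n^2$ by $\psi$ and integrate. For large $n$ the integrals are almost surely finite, by (a) and $E|\psi|<\infty$. Together with (iv) and $E\psi=0$, this gives

$$T(\hat g_n)-T(g)=\int\psi\hat g_n\,dx+o_P(n^{-1/2})=n^{-1/2}Z_n(\psi_n)+o_P(n^{-1/2}).$$

The difference $Z_n(\psi_n)-Z_n(\psi)$ has mean $n^{1/2}\int\psi(\tilde g_n-g)\,dx$ and variance at most $E(\psi_n-\psi)^2$. These tend to zero by (a) and (c), which proves (4.1).

PROOF OF THEOREM 2. Taylor's formula with integral remainder and the symmetry of $w$ give

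$$\int|\tilde g_n-g|\,dx\le\tfrac12c_n^2\int y^2w(y)\,dy\int|g''|\,dx.$$

Since $\psi$ is bounded, (a) follows from (iii). The integral in (b) is $O((nc_n)^{-1})=o(n^{-1/2})$, because $g$ has compact support. Finally, $\psi$ is bounded with compact support, so $\psi_n\to\psi$ in $L_2$ by continuity of translation. As $g$ is bounded, (c) holds. Lemma 2 yields (4.1), and the central limit theorem for $Z_n(\psi)$ yields the limit law.

REMARKS. The identity for $2g^{1/2}\Delta_n$ was used by Beran (1977b) for minimum Hellinger distance estimators. Tamura and Boos (1986) treated unbounded support in that problem.

Each of (i)–(v) follows from the hypotheses of Theorem 8 in Beran (1977a). Those hypotheses also require that $g\ge\delta>0$ on a compact interval $I$ and that $g=0$ off $I$, which contradicts the continuity of $g$ assumed there. Theorem 2 drops the lower bound and keeps only its consequence that $\psi$ is bounded.

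One cannot instead keep the lower bound and ask for smoothness only on $I$. To see this, let $g$ be uniform on $I=[0,1]$ and put $R(q)=1-\sup_a\int_a^{a+1}q\,dx$. This functional is translation invariant, and $0\le R(q)\le\|q^{1/2}-g^{1/2}\|^2$. If $T$ is a location functional satisfying (iv), then so is $T+R$, with the same value and derivative at $g$. However, if $W$ has density $w$, then for large $n$

$$R(\tilde g_n)=\inf_aE\min\{1,|c_nW-a|\}\ge c_n/(8M),$$

because $|c_nW-a|\ge c_n/(4M)$ with probability at least $\tfrac12$. The cdf's of $\hat g_n$ and $\tilde g_n$ differ by at most the Kolmogorov distance between the empirical and true cdf's, so $R(\hat g_n)=R(\tilde g_n)+O_P(n^{-1/2})$. By (iii), $n^{1/2}R(\hat g_n)\to_P\infty$. The normal limit therefore cannot hold for both $T$ and $T+R$.

EXAMPLE. Lemma 2 also applies to the normal model, which Beran noted lies outside his Theorem 8. Let $g$ be the $N(0,1)$ density and let $\rho(x)=2xg^{1/2}(x)$, so that $\psi(x)=x$. With $d=d(q)$ the smallest median of $q$, his minimax robust location functional is

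$$T(q)=d+\int\rho(x-d)\,q^{1/2}(x)\,dx.$$

Put $\theta=\|q^{1/2}-g^{1/2}\|$. The cdf's of $q$ and $g$ differ by at most $2\theta$, so $d=O(\theta)$ as $\theta\to0$. Also $\rho(\cdot-d)=\rho-d\rho'+O(d^2)$ in $L_2$, and $\langle\rho',g^{1/2}\rangle=1$. Hence

$$T(q)=\langle\rho,q^{1/2}-g^{1/2}\rangle-d\langle\rho',q^{1/2}-g^{1/2}\rangle+O(\theta^2),$$

which gives (iv).

Take $w$ bounded, symmetric and compactly supported, and take $c_n=n^{-1/3}$. By Taylor's formula, the integral in (a) is $O(c_n^2)=O(n^{-2/3})$. Since $\min\{g,\varepsilon\}\le g^{1/5}\varepsilon^{4/5}$, the integral in (b) is $O(n^{-8/15})$. Condition (c) holds because $\psi_n=\psi$. Thus $T(\hat g_n)$ differs from the sample mean by $o_P(n^{-1/2})$. By equivariance the same is true under every translate of $g$, so the limit law has variance $1$, the reciprocal of the Fisher information.
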